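# Variable Selection in the Mean of a Product Exponential Gaussian Process: Thresholds over All Non-Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two questions about selecting linear effects in the mean of a Gaussian process on $[0,1]^d$. One is how small an effect can be found with $n$ runs, and the other is how much computation this requires. For the product exponential correlation, we prove an information inequality that holds for every design, dimension and choice of correlation parameters $\theta_1,\dots,\theta_d$. Suppose that $d\to\infty$, the $\theta_k$ are of the same order, at most $s\le d/2$ effects are active, and $n\gg(s+\log d)\log d$. We determine, over all non-sequential designs and all selection rules, the smallest effect size for which the expected number of selection errors can vanish. The threshold is found up to a constant in general, and with its exact constant in three regimes. One of these is a common $\theta$ with $\theta\to0$ and $d\theta\to\infty$, with no upper limit on $n$. The procedure that attains the threshold never forms the correlation matrix. Random Latin hypercubes can fall far short of it: for $\theta=t/d$ with fixed $t$, and $d^r\ll n\ll d^{r+1}$ with an integer $r\ge1$, their efficiency tends to $P\{\mathrm{Poisson}(t/6)<r\}$.

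**Keywords:** Computer experiment, Fixed-domain asymptotics, Gaussian process, Latin hypercube design, Optimal design, Variable selection

## 1 Introduction

Gaussian process (GP) models are the standard surrogates for computer experiments (Santner et al. 2003). Linear effects in the mean function are easy to interpret, and selecting them well can improve prediction (Joseph et al. 2008, Hung 2011). Chu et al. (2011) established oracle properties for penalized likelihood selection. Zhao, Amemiya and Hung (2018) reduced its $O(n^3)$ cost by subagging over Latin hypercubes of blocks.

Both of these analyses let the experimental region grow. A computer experiment is run on a fixed cube, and Zhao et al. left the fixed-domain theory open. In a fixed dimension, the answer for the mean function is negative. Under the product exponential correlation, different linear trends give equivalent Gaussian measures, so no rule selects consistently (see Stein 1999, Chapter 4). Selection matters most, however, when there are many inputs. We therefore keep the unit cube and let its dimension grow.

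Sharp selection thresholds are known for regression with independent errors (Genovese et al. 2012, Butucea et al. 2018, Ndaoud and Tsybakov 2020). Jiang and Tokdar (2021) prove selection consistency for GP priors in growing dimension, also with independent errors. In a computer experiment, the design determines the error correlation as well as the regressors. A well-chosen design can cancel noise, and a lower bound has to account for every way of doing so.

Optimal design under correlated errors has been studied by Sacks and Ylvisaker (1966), Zhigljavsky et al. (2010) and Dette et al. (2016), mainly as the runs fill an interval. Baran and Stehlík (2015) treat monotone designs for the planar Ornstein–Uhlenbeck sheet. These results do not describe the best $n$-run design when $d$ is large.

In this paper, we bound the information in an arbitrary design. The proof combines an integral identity for the correlation matrix with the rank argument behind Vybíral's (2020) refinement of the Schur product theorem (see also Khare 2021). For a common parameter $\theta\to0$ with $d\theta\to\infty$, and under the sparsity conditions in the abstract, the resulting threshold over non-sequential designs is

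$$
\sigma\Big\{\frac4n+\frac{2\theta}{(1+\theta/2)^{d}}\Big\}^{1/2}\Big(\sqrt{2\log d}+\sqrt{2\log s}\Big).
$$

The second term in braces cannot be reduced by adding runs, but it decays with the dimension. The threshold is reached by weighted averages of the responses, so in this regime likelihood calculations cannot improve on it.

Section 2 states the model. Section 3 introduces the sampling schemes and the selection procedure. Section 4 gives the theorems, Section 5 evaluates some of the formulas, and Section 6 discusses what remains open. Assumptions and proofs are in the appendices.

## 2 Variable selection in Gaussian process models

Let $f(x)=x-1/2$. For $\boldsymbol x\in[0,1]^d$, consider

$$
Y(\boldsymbol x)=\beta_0+\sum_{j=1}^d\beta_jf(x_j)+Z(\boldsymbol x),\qquad
\mathrm{cov}\{Z(\boldsymbol x),Z(\boldsymbol x')\}=\sigma^2\exp\Big(-\sum_{k=1}^d\theta_k|x_k-x_k'|\Big), \tag{1}
$$

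where $Z$ is a centered GP and every $\theta_k>0$. Write $t=\sum_k\theta_k$ and $\pi_k=\theta_k/t$.

A design $\boldsymbol x_1,\dots,\boldsymbol x_n$ gives responses $y_i=Y(\boldsymbol x_i)$, a correlation matrix $R$, and columns $\boldsymbol f_j=(f(x_{ij}))_{i\le n}$. Define

$$
v_j=\min\{\boldsymbol a^TR\boldsymbol a:\ \boldsymbol a^T\boldsymbol f_j=1\},
$$

with $v_j=\infty$ if $\boldsymbol f_j=0$. Repeated runs add nothing, and for distinct runs $v_j^{-1}=\boldsymbol f_j^TR^{-1}\boldsymbol f_j$. Thus $(\sigma^2v_j)^{-1}$ is the Fisher information for $\beta_j$.

The information in a complete sample path is classical. For one factor with parameter $\theta$, define measures on $[0,1]$ by

$$
\nu_0=\tfrac12(\delta_0+\delta_1+\theta\,dx),\qquad
\nu_1=\Big(\frac1{2\theta}+\frac14\Big)(\delta_1-\delta_0)+\frac\theta2f(x)\,dx .
$$

Direct integration gives

$$
\int e^{-\theta|x-x'|}\nu_0(dx')=1,\qquad \int e^{-\theta|x-x'|}\nu_1(dx')=f(x). \tag{2}
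$$

The mass of $\nu_0$ is $1+\theta/2$, and $\int f\,d\nu_1=q(\theta):=1/(2\theta)+1/4+\theta/24$. Put

$$
F_j=F_j(\boldsymbol\theta)=\Big\{q(\theta_j)\prod_{k\ne j}(1+\theta_k/2)\Big\}^{-1},\qquad F_j(\boldsymbol 0)=0 .
$$

Let $\Lambda_j$ be the integral of $Z$ against $\nu_1$ in factor $j$ and $\nu_0$ in the other factors. By (2), $\mathrm{cov}\{\Lambda_j,Z(\boldsymbol x)\}=\sigma^2f(x_j)$ and $\mathrm{var}(\Lambda_j)=\sigma^2/F_j$. The Cauchy–Schwarz inequality then gives

$$
v_j\ge F_j\quad\text{for every design.} \tag{3}
$$

Let $\mathcal B(s,b)$ be the set of vectors $\boldsymbol\beta=(\beta_1,\dots,\beta_d)^T$ with at most $s$ nonzero entries, each of absolute value at least $b>0$. Let $S$ be the support of $\boldsymbol\beta$. We assess a selector $\hat S$ by its expected number of missed and falsely selected effects, and define

$$
H(b)=\inf_{\text{design},\,\hat S}\ \sup_{\beta_0\in\mathbb R,\ \boldsymbol\beta\in\mathcal B(s,b)}E|\hat S\,\triangle\,S| .
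$$

The infimum is over all selectors and all $n$-run designs, possibly randomized, that are chosen before any response is seen. Both may depend on $s,b,\sigma$ and $\boldsymbol\theta$. Throughout, $z_m=\sqrt{2\log m}$.

## 3 Variable selection for GP via boundary-weighted sampling

### 3.1 Two sampling schemes

The runs are drawn independently from a product measure $\mu=\mu_1\otimes\dots\otimes\mu_d$. Each factor also has a weight function $w_k$.

The *two-level scheme* takes $\mu_k=(\delta_0+\delta_1)/2$ and $w_k=4f$. It requires no knowledge of the covariance.

The *boundary-weighted scheme* takes $\mu_k=\nu_0/(1+\theta_k/2)$ and $w_k=q(\theta_k)^{-1}d\nu_1/d\mu_k$. Explicitly, with $\theta=\theta_k$ and $Q=12+6\theta+\theta^2$,

$$
w_k(1)=-w_k(0)=\frac{6(2+\theta)^2}{Q},\qquad w_k(x)=\frac{12\theta(2+\theta)}{Q}f(x)\quad(0<x<1).
$$

This $\mu_k$ is the optimal one-dimensional design measure for a constant mean (see Zhigljavsky et al. 2010). The use of signed weights to imitate the best linear estimator follows Dette et al. (2016).

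In both schemes,

$$
\int f\,d\mu_k=\int w_k\,d\mu_k=0,\qquad \int w_kf\,d\mu_k=1,\qquad |w_k|\le6 .
$$

Moreover, $\int e^{-\theta_k|x-x'|}\mu_k(dx')$ equals a constant $\kappa_k\ge e^{-\theta_k/2}$ on the support of $\mu_k$. Write $m_k=\int w_k^2\,d\mu_k$ and $\sigma^2F_j^\mu=\mathrm{var}\int w_j(x_j)Z(\boldsymbol x)\,d\mu$. These quantities are as follows.

| | Two-level | Boundary-weighted |
|---|---|---|
| $\kappa_k$ | $(1+e^{-\theta_k})/2$ | $(1+\theta_k/2)^{-1}$ |
| $m_k$ | $4$ | $12(\theta^4+8\theta^3+36\theta^2+72\theta+48)/Q^2$ |
| $F_j^\mu$ | $F_j^{(2)}:=4\tanh(\theta_j/2)\prod_k\frac{1+e^{-\theta_k}}2$ | $F_j$ |

In the last column, $4\le m_k\le12$, and $m_k\to4$ as $\theta_k\to0$. Applying (3) to the full two-level factorial shows that $F_j\le F_j^{(2)}$.

### 3.2 Variable selection using a pilot subsample

For a subsample $I$ of size $N$, let $\bar w_j$ be the average of $w_j(x_{ij})$ over $I$. Define a map $T_I:\mathbb R^d\to\mathbb R^d$ by

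$$
T_I(\boldsymbol\gamma)_j=\gamma_j+\frac1N\sum_{i\in I}\{w_j(x_{ij})-\bar w_j\}\Big\{y_i-\sum_k\gamma_kf(x_{ik})\Big\}.
$$

The experimenter specifies $s$, the smallest effect of interest $b$, and a margin $\epsilon\in(0,1)$. The procedure has three steps.

**Step 1:** *Let $I_1$ consist of the first $n_1=\lceil\{n(s+\log d)\log d\}^{1/2}\rceil$ runs, and let $I_2$ consist of the rest.*

**Step 2:** *Start from $\boldsymbol\gamma^{(0)}=0$. Obtain $\boldsymbol\gamma^{(l+1)}$ from $T_{I_1}(\boldsymbol\gamma^{(l)})$ by keeping its $s$ largest entries in absolute value and setting the others to zero. Stop at $L=\lceil\log_2(2+\|\boldsymbol\gamma^{(1)}\|/b)\rceil$.*

**Step 3:** *Compute $\hat{\boldsymbol\beta}=T_{I_2}(\boldsymbol\gamma^{(L)})$. Select factor $j$ if $|\hat\beta_j|>\tau$, where $\tau=(1-\epsilon/4)\,b\,z_d/(z_d+z_s)$.*

Step 2 is iterative hard thresholding (Blumensath and Davies 2009). A pilot fit followed by one correction on fresh runs was used by Ndaoud and Tsybakov (2020) for independent errors. The cost is $O(nd+Ln_1d)$. Neither scheme uses $\sigma$, and no $n\times n$ matrix is formed.

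## 4 Theoretical properties

The first theorem limits the information that any design can carry. It is not asymptotic.

**Theorem 1.** *In model (1), for every $n$, $d$ and $\boldsymbol\theta$, every $n$-run design and every $\rho\in[0,1)$,*

$$
\sum_{j=1}^d\frac{\pi_j}{v_j-e^{-(1-\rho)t/2}F_j(\rho\boldsymbol\theta)}\ \le\ \frac{n}{4\{1-e^{-(1-\rho)t/2}\}}, \tag{4}
$$

*and all denominators are positive. In particular, $\rho=0$ gives*

$$
\sum_{j=1}^d\frac{\pi_j}{v_j}\le\frac1W,\qquad W:=\frac{4(1-e^{-t/2})}{n}. \tag{5}
$$

Bound (5) can be nearly attained in finite samples. Take a common $\theta$ and a Hadamard design with $n=d+1$. Any two runs differ in $n/2$ factors, so $v_j=4(1-e^{-\theta n/2})/n\le(1+1/d)W$.

The next theorem gives the performance of the proposed procedure. Assumptions (A.1) and (A.2), stated in Appendix A, require $d\to\infty$, $s\le d/2$, $(s+\log d)\log d=o(n)$ and $\max_k\theta_k\le K\min_k\theta_k$.

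**Theorem 2.** *Assume (A.1) and (A.2), and fix $\epsilon\in(0,1)$. For either scheme, let $V^\mu=\max_j(F_j^\mu+m_jW/4)$. If*

$$
b\ge(1+\epsilon)\,\sigma\sqrt{V^\mu}\,(z_d+z_s),
$$

*then the selector of Steps 1–3 satisfies $E|\hat S\triangle S|\to0$, uniformly in $\beta_0$ and $\boldsymbol\beta\in\mathcal B(s,b)$.*

Together, the two theorems locate the selection threshold. Put

$$
F=\max_jF_j,\qquad V=W+F,\qquad b^*=\sigma\sqrt V\,(z_d+z_s).
$$

**Theorem 3.** *Assume (A.1) and (A.2), and fix $\epsilon\in(0,1)$.*

*(i) Order of the threshold: $H(b)\to0$ if $b\ge(1+\epsilon)\sqrt3\,b^*$, and $\liminf H(b)>0$ if $b\le(1-\epsilon)b^*/(\sqrt2K)$.*

*(ii) Exact constant: suppose that one of the following holds.*

- *(a) $\max_jF_j^{(2)}=o(W)$. This is true if $n=o(d)$. It is also true if the $\theta_k$ are bounded away from zero and $\log n=o(d)$.*
- *(b) All $\theta_k$ equal $\theta$, and $W=o(F)$.*
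- *(c) All $\theta_k$ equal $\theta$, with $\theta\to0$ and $d\theta\to\infty$.*

*Then $H(b)\to0$ if $b\ge(1+\epsilon)b^*$, and $\liminf H(b)>0$ if $b\le(1-\epsilon)b^*$.*

*(iii) Attainment: the positive statements are achieved by Steps 1–3 with margin $\epsilon/2$. The boundary-weighted scheme works in (i), (b) and (c). The two-level scheme works in (a), and also in (b) and (c) if $d\theta^3\to0$.*

The positive statements imply $P(\hat S=S)\to1$. When $\log s=o(\log d)$, the negative statements also hold with $P(\hat S\ne S)$ in place of $E|\hat S\triangle S|$.

Finally, we consider the usual random Latin hypercube design (LHD) of McKay et al. (1979). Its entries are $x_{ik}=\{\varpi_k(i)-U_{ik}\}/n$, where the uniform random permutations $\varpi_k$ and the uniform variables $U_{ik}$ are all independent.

**Theorem 4.** *Fix $t>0$ and an integer $r\ge1$, and let every $\theta_k$ equal $t/d$. Suppose that $d\to\infty$, $n/d^r\to\infty$ and $n/d^{r+1}\to0$. Then $V/F\to1$, and for a random LHD and each $j$,*

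$$
F/v_j\ \to\ P_r(t):=e^{-t/6}\sum_{l=0}^{r-1}\frac{(t/6)^l}{l!}\qquad\text{in probability.}
$$

*Consequently, if $1\le s\le d/2$ and $b\le(1-\epsilon)b^*/\sqrt{P_r(t)}$ for a fixed $\epsilon>0$, then no selector based on this design has maximal risk tending to zero.*

In this setting, a random LHD is inefficient at every polynomial run size. Under (A.1), the two-level scheme attains $b^*$ as soon as $n/d\to\infty$. The loss affects every analysis of the LHD, including full penalized likelihood and subagging. The steps at integer powers of $d$ are analogous to those found for kernel regression by Ghorbani et al. (2021).

## 5 Numerical illustration

The values in this section are evaluations of the formulas above; no simulation is reported.

Take $\theta_k=1$ and $\sigma=0.1$, the covariance parameters simulated by Zhao et al. (2018). In model (1) with $d=4$, bound (3) shows that no design gives an unbiased slope estimator with standard deviation below $0.061$. With $d=20$, this floor falls to about $0.0024$.

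Table 1 gives the limiting efficiency in Theorem 4. It deteriorates quickly as the correlation weakens.

**Table 1:** Limiting efficiency of a random LHD

| | $d\ll n\ll d^2$ | $d^2\ll n\ll d^3$ | $d^3\ll n\ll d^4$ |
|---|---|---|---|
| $t=6$ | 0.368 | 0.736 | 0.920 |
| $t=12$ | 0.135 | 0.406 | 0.677 |
| $t=30$ | 0.007 | 0.040 | 0.125 |

## 6 Discussion

Under the product exponential correlation and (A.1)–(A.2), consistent selection of linear effects on the unit cube is possible. Its limit is set by two variances: $W$, due to the finite run size, and $F$, due to the bounded region. A design with suitable mass on the boundary reaches this limit without likelihood calculations, exactly in the regimes of Theorem 3(ii) and up to a constant otherwise. These conclusions concern selection in the mean and make no claim about the merits of LHDs for prediction.

Several questions remain. First, the exact constant is not determined outside cases (a)–(c), notably when $t$ is bounded and $n$ is proportional to $d$. Second, the boundary-weighted scheme requires $\boldsymbol\theta$, and we have not analyzed the effect of estimating it. Third, sequential designs are not covered and may have a smaller threshold. Finally, smoother correlations need a new argument, because (7) below uses the form $|x-x'|$.

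## Appendix A: Assumptions

The quantities $n,s,b,\sigma$ and $\boldsymbol\theta$ may all vary with $d$.

(A.1) $d\to\infty$, $1\le s\le d/2$, and $(s+\log d)\log d=o(n)$.

(A.2) $\max_k\theta_k\le K\min_k\theta_k$ for a constant $K\ge1$.

Assumption (A.1) allows the pilot fit to use a vanishing share of the runs. Assumption (A.2) prevents a few factors from dominating the correlation. Below, $C$ denotes constants, $\circ$ is the entrywise product, $\succeq$ is the positive semidefinite order, and $\bar\Phi$ is the standard normal upper tail.

## Appendix B: Proof of Theorem 1

Let $D_{ii'}=\sum_k\theta_k|x_{ik}-x_{i'k}|$. Define $R(u)_{ii'}=e^{-uD_{ii'}}$ and $G_{ii'}=1-2D_{ii'}/t$. Each $R(u)$ with $u\ge0$ is a correlation matrix, and $R(1)=R$. Differentiating $e^{-(1-u)t/2}R(u)$ in $u$ and integrating over $[\rho,1]$ gives

$$
R=e^{-(1-\rho)t/2}R(\rho)+\int_\rho^1\frac t2\,e^{-(1-u)t/2}\,G\circ R(u)\,du . \tag{6}
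$$

For $U$ uniform on $[0,1]$, the covariance of $\mathrm{sgn}(x-U)$ and $\mathrm{sgn}(x'-U)$ is $1-2|x-x'|-4f(x)f(x')$. Summing over the factors with weights $\pi_k$ yields

$$
G\succeq G_0:=4\sum_k\pi_k\boldsymbol f_k\boldsymbol f_k^T . \tag{7}
$$

By the Schur product theorem, $G\circ R(u)\succeq G_0\circ R(u)$.

Indices with $v_j=\infty$ contribute zero to (4). For every other $j$, let $\boldsymbol a_j=(a_{ij})_{i\le n}$ attain $v_j$. Apply (3), with parameter $\rho\boldsymbol\theta$, to the first term of (6). This gives

$$
v_j-e^{-(1-\rho)t/2}F_j(\rho\boldsymbol\theta)\ \ge\ h_j:=\int_\rho^1\frac t2\,e^{-(1-u)t/2}\,\boldsymbol a_j^T\{G_0\circ R(u)\}\boldsymbol a_j\,du . \tag{8}
$$

Fix $u$ and real numbers $c_j$, taking $c_j=0$ and $\boldsymbol a_j=0$ when $v_j=\infty$. Choose unit vectors $\boldsymbol e_1,\dots,\boldsymbol e_n$ with Gram matrix $R(u/2)$. Define vectors in $\mathbb R^d$ by

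$$
\boldsymbol p_i=(c_ja_{ij})_{j\le d},\qquad \boldsymbol g_i=\big(2\sqrt{\pi_j}\,f(x_{ij})\big)_{j\le d},
$$

and let $M=\sum_{i=1}^n(\boldsymbol p_i\otimes\boldsymbol e_i)(\boldsymbol g_i\otimes\boldsymbol e_i)^T$. Since $\boldsymbol a_j^T\boldsymbol f_j=1$,

$$
\mathrm{tr}\,M=\sum_i\boldsymbol p_i^T\boldsymbol g_i=2\sum_jc_j\sqrt{\pi_j}.
$$

Since $R(u/2)\circ R(u/2)=R(u)$,

$$
\|M\|_F^2=\sum_{i,i'}(\boldsymbol p_i^T\boldsymbol p_{i'})(\boldsymbol g_i^T\boldsymbol g_{i'})(\boldsymbol e_i^T\boldsymbol e_{i'})^2=\sum_jc_j^2\,\boldsymbol a_j^T\{G_0\circ R(u)\}\boldsymbol a_j .
$$

The rank of $M$ is at most $n$, so $(\mathrm{tr}\,M)^2\le n\|M\|_F^2$. Integrating this inequality in $u$ gives

$$
\sum_jc_j^2h_j\ \ge\ \frac{4\{1-e^{-(1-\rho)t/2}\}}{n}\Big(\sum_jc_j\sqrt{\pi_j}\Big)^2 .
$$

Taking a single nonzero $c_j$ shows that $h_j>0$. Taking $c_j=\sqrt{\pi_j}/h_j$ then bounds $\sum_j\pi_j/h_j$ by the right side of (4). Together with (8), this proves the theorem. □

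## Appendix C: Proof of Theorem 2

For a subsample $I$ of size $N$,

$$
T_I(\boldsymbol\gamma)-\boldsymbol\beta=B(\boldsymbol\gamma-\boldsymbol\beta)+\boldsymbol\xi, \tag{9}
$$

where

$$
B_{jk}=\delta_{jk}-\frac1N\sum_{i\in I}\{w_j(x_{ij})-\bar w_j\}f(x_{ik}),\qquad
\xi_j=\frac1N\sum_{i\in I}\{w_j(x_{ij})-\bar w_j\}Z(\boldsymbol x_i).
$$

Given the design, $\xi_j$ is centered Gaussian. We first control its variance.

**Lemma 1.** *Assume (A.2), $d\to\infty$ and $N/\log^2d\to\infty$. For each $j$, outside a set of designs of probability $O(d^{-3})$,*

$$
\mathrm{var}(\xi_j\mid\text{design})\le(1+o(1))\,\sigma^2\{F_j^\mu+m_j(1-e^{-t/2})/N\}.
$$

*The error terms are uniform in $j$.*

*Proof.* Take $\sigma=1$, and work in the Hilbert space spanned by the values of $Z$, with the standard deviation as norm. Put $Z_c=Z-\int Z\,d\mu$ and $\kappa=\prod_k\kappa_k$. On the support of $\mu$, the covariance of $Z_c$ is that of $Z$ minus $\kappa$. Hence

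$$
\|Z_c(\boldsymbol x)\|^2=\chi^2:=1-\kappa\le1-e^{-t/2}.
$$

On $L^2(\mu_k)$, the operator with kernel $e^{-\theta_k|x-x'|}$ is positive semidefinite with trace one. The constant function is an eigenfunction with eigenvalue $\kappa_k$, and this is the operator norm by the Schur test. Its other eigenvalues are therefore at most $\min(\kappa_k,1-\kappa_k)$.

It follows that the covariance operator of $Z_c$ on $L^2(\mu)$ has norm at most $\kappa\max_k\ell_k$, where $\ell_k=(1-\kappa_k)/\kappa_k$. Here $\ell_k$ equals $\tanh(\theta_k/2)$ or $\theta_k/2$, so $\max_k\ell_k\le K\min_k\ell_k$. Also,

$$
\chi^2=\kappa\Big\{\prod_k(1+\ell_k)-1\Big\}\ge\kappa\sum_k\ell_k .
$$

Thus

$$
\sup_{\|g\|=1}\int\langle Z_c(\boldsymbol x),g\rangle^2\,d\mu\le K\chi^2/d . \tag{10}
$$

We use Bousquet's (2002) inequality in the following form. Let $X_1,\dots,X_N$ be independent, identically distributed, centered elements of a separable Hilbert space. Suppose that $\|X_i\|\le A$ and $\sup_{\|g\|=1}E\langle X_i,g\rangle^2\le\varsigma^2$, and let $\mathcal E=E\|\sum_iX_i\|$. Then, with probability at least $1-e^{-x}$,

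$$
\Big\|\sum_iX_i\Big\|\le\mathcal E+\{2x(N\varsigma^2+2A\mathcal E)\}^{1/2}+Ax/3 .
$$

Let $\Gamma=\int w_j(x_j)Z_c(\boldsymbol x)\,d\mu$, so that $\|\Gamma\|^2=F_j^\mu$. Apply the inequality to $X_i=w_j(x_{ij})Z_c(\boldsymbol x_i)-\Gamma$ with $x=3\log d$. We may take $A=12\chi$ and, by (10), $\varsigma^2=36K\chi^2/d$. Moreover, $\mathcal E\le\chi\sqrt{m_jN}$. The average $\bar X$ therefore satisfies

$$
\|\bar X\|\le(1+o(1))\,\chi\sqrt{m_j/N}.
$$

With the same $A$ and $\varsigma$, Bernstein's inequality gives $|\langle\bar X,\Gamma\rangle|=o(\|\Gamma\|\chi/\sqrt N)$. Bousquet's inequality applied to $Z_c(\boldsymbol x_i)$ shows that their average satisfies $\|\bar Z_c\|\le2\chi/\sqrt N$. Hoeffding's inequality gives $\bar w_j=o(1)$. Each of these four bounds fails with probability $O(d^{-3})$.

The centered weights sum to zero, so $\xi_j=\Gamma+\bar X-\bar w_j\bar Z_c$. The four bounds give $\|\xi_j\|^2\le(1+o(1))(F_j^\mu+m_j\chi^2/N)$. □

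*Proof of Theorem 2.* The vectors $(w_j(x_{ij}))_j$ and $(f(x_{ij}))_j$ each have independent, centered, bounded coordinates, and their cross-covariance is the identity. Bernstein's inequality for products of sub-Gaussian variables gives, for fixed unit vectors $\boldsymbol a,\boldsymbol c$ and $1\le x\le N$,

$$
P\big(|\boldsymbol a^TB\boldsymbol c|>C\sqrt{x/N}\big)\le Ce^{-x}. \tag{11}
$$

The centering by $\bar w_j$ contributes a product of two sample means. This is $O(x/N)$ with the same probability and is included in (11).

Consider first $I_1$. By (A.1), $n_1=o(n)$ and $(s+\log d)\log d=o(n_1)$. Apply (11) with $x=Cs\log d$ to $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $3s$. With probability $1-O(d^{-2})$, every principal submatrix of $B$ of order at most $3s$ then has norm at most $1/4$.

Let $U$ be the union of the supports of $\boldsymbol\gamma^{(l)}$, $\boldsymbol\gamma^{(l+1)}$ and $\boldsymbol\beta$. The vector $\boldsymbol\gamma^{(l+1)}$ is a best $s$-term approximation of $T_{I_1}(\boldsymbol\gamma^{(l)})_U$. Hence (9) gives

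$$
\|\boldsymbol\gamma^{(l+1)}-\boldsymbol\beta\|\le2\big\|\{T_{I_1}(\boldsymbol\gamma^{(l)})-\boldsymbol\beta\}_U\big\|\le\tfrac12\|\boldsymbol\gamma^{(l)}-\boldsymbol\beta\|+e_0,
$$

where $e_0=2\sqrt{3s}\,\|\boldsymbol\xi\|_\infty$. The case $l=0$ implies $\|\boldsymbol\beta\|\le2\|\boldsymbol\gamma^{(1)}\|+2e_0$. By the choice of $L$,

$$
\|\boldsymbol\gamma^{(L)}-\boldsymbol\beta\|\le2^{-L}\|\boldsymbol\beta\|+2e_0\le2b+3e_0 .
$$

Lemma 1 and a Gaussian union bound give $\|\boldsymbol\xi\|_\infty\le C\sigma\{V^\mu(n/n_1)\log d\}^{1/2}$ with probability $1-O(d^{-2})$. Since $b\ge\sigma\sqrt{V^\mu}z_d$, we obtain

$$
\|\boldsymbol\gamma^{(L)}-\boldsymbol\beta\|\le Cb\sqrt{sn/n_1}.
$$

Now consider (9) for $I_2$. The pilot depends only on $Z$ and the runs in $I_1$, so it is independent of the matrix $B$ formed from $I_2$. By (11), for each $j$ and with probability $1-O(d^{-2})$,

$$
|\hat\beta_j-\beta_j-\xi_j|\le Cb\,(s\log d/n_1)^{1/2}=o(b).
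$$

By Lemma 1, the conditional variance of this $\xi_j$ is at most $(1+o(1))\sigma^2V^\mu$, except with probability $O(d^{-3})$. We combine these events by a union bound, so $\xi_j$ need not be independent of the pilot.

For an inactive factor, $\tau\ge(1+\epsilon/2)\sigma\sqrt{V^\mu}z_d$. Its selection probability is therefore at most

$$
2\bar\Phi\{(1+\epsilon/3)z_d\}+O(d^{-2})=o(1/d).
$$

For an active factor, $b-\tau=b(z_s+\epsilon z_d/4)/(z_d+z_s)$. The probability of missing it is at most

$$
2\bar\Phi(z_s+\epsilon z_d/5)+O(d^{-2})=o(1/s).
$$

These bounds are uniform in $j$, $\beta_0$ and $\boldsymbol\beta$. Summing over $j$ completes the proof. □

## Appendix D: Proof of Theorem 3

The following lemma is a coordinatewise testing argument of the kind used by Butucea et al. (2018).

**Lemma 2.** *Let $d\to\infty$ and $1\le s\le d/2$, and fix $c>0$ and $\epsilon\in(0,1)$. Suppose that $P(v_j\ge V')\ge c$, where $j$ is uniform on $\{1,\dots,d\}$ and independent of the design. If $b\le(1-\epsilon)\sigma\sqrt{V'}(z_d+z_s)$, then the maximal risk of every selector is eventually bounded below by a positive constant depending only on $c$ and $\epsilon$. If $\log s=o(\log d)$, the same holds for the maximal probability of $\hat S\ne S$.*

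*Proof.* Let $P_U$ be the law of the responses given the design, when $\beta_0=0$ and $\beta_k=b\,1\{k\in U\}$. Choose $(U,j)$ uniformly among pairs with $|U|=s-1$ and $j\notin U$. Count false selections under supports of size $s-1$ and misses under supports of size $s$. Twice the maximal risk is at least

$$
E\big[(d-s+1)P_U(j\in\hat S)+sP_{U\cup\{j\}}(j\notin\hat S)\big]. \tag{12}
$$

The two laws are Gaussian with a common covariance, at Mahalanobis distance $\Delta=b/(\sigma\sqrt{v_j})$. Write $P_U(j\in\hat S)=\bar\Phi(z)$. The Neyman–Pearson lemma gives $P_{U\cup\{j\}}(j\notin\hat S)\ge\bar\Phi(\Delta-z)$.

On the event $v_j\ge V'$, we have $\Delta\le(1-\epsilon)(z_d+z_s)$. So either $z\le(1-\epsilon)z_d$ or $\Delta-z\le(1-\epsilon)z_s$. The bracket in (12) is then at least

$$
\tfrac12\inf_{m\ge1}m\,\bar\Phi\{(1-\epsilon)z_m\}>0 .
$$

This proves the first claim.

For the second claim, $\sum_jP_\emptyset(\hat S=\{j\})\le1$. Thus all but $d/\log d$ indices satisfy $P_\emptyset(\hat S=\{j\})\le(\log d)/d$. If such an index also has $v_j\ge V'$, then $\Delta\le(1-\epsilon/2)z_d$ for large $d$. The Neyman–Pearson lemma gives $P_{\{j\}}(\hat S=\{j\})\to0$ uniformly over these indices. The average error probability is therefore at least $c-o(1)$. □

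*Proof of Theorem 3.* We begin with the lower bounds. Fix a small $\eta>0$. By (5), for every design the set $\{j:v_j\ge(1-\eta)W\}$ has $\pi$-mass at least $\eta$. Since $\pi_j\le K/d$, it has at least $\eta d/K$ elements.

Next, $F_j$ is proportional to $(1+\theta_j/2)/q(\theta_j)$. The numerator and denominator each vary by a factor of at most $K$, so (3) gives $v_j\ge F/K^2$ for all $j$. A fraction at least $\eta/K$ of the indices therefore satisfy

$$
v_j\ge(1-\eta)\max(W,F/K^2)\ge(1-\eta)V/(2K^2).
$$

Lemma 2, with $\eta$ small relative to $\epsilon$, proves the lower bound in (i).

In case (a), $F\le\max_jF_j^{(2)}=o(W)$, so $V\sim W$ and the same set of indices suffices. In case (b), $v_j\ge F\sim V$ for every $j$.

In case (c), choose $\alpha\to\infty$ with $\alpha/t\to0$ and $\alpha\theta\to0$, and set $\rho=1-2\alpha/t$. We have

$$
q(\rho\theta)\le\frac{q(\theta)}\rho,\qquad \log\frac{1+\theta/2}{1+\rho\theta/2}\ge\frac{\alpha/d}{1+\theta/2}.
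$$

It follows that

$$
\frac{e^{-\alpha}F_j(\rho\boldsymbol\theta)}{F}\ \ge\ \rho\exp\Big\{-\alpha+\frac{\alpha(1-1/d)}{1+\theta/2}\Big\}\ \to\ 1 .
$$

By (4), a fraction at least $\eta$ of the indices satisfy

$$
v_j\ge(1-o(1))F+(1-\eta)\frac{4(1-e^{-\alpha})}n\ge(1-\eta-o(1))V .
$$

Lemma 2 now gives the lower bound in all three cases.

The upper bounds follow from Theorem 2. The boundary-weighted scheme has $V^\mu\le F+3W\le3V$, which gives (i) and (b). In case (c), $m_j\to4$, so $V^\mu\sim V$.

The two-level scheme has $V^\mu=W+\max_jF_j^{(2)}$, which gives (a). For a common $\theta\to0$,

$$
F_j^{(2)}/F_j=(1+o(1))\{1+\theta^3/24+O(\theta^4)\}^{d-1},
$$

which tends to one if $d\theta^3\to0$.

It remains to check the two examples in (a). In the notation of Lemma 1,

$$
F_j^{(2)}=4\kappa\ell_j\le4K\chi^2/d\le KWn/d,
$$

which covers $n=o(d)$. If the $\theta_k$ are bounded away from zero, then $F_j^{(2)}$ decays exponentially in $d$ while $W\sim4/n$. This covers $\log n=o(d)$. □

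## Appendix E: Proof of Theorem 4

By symmetry, take $j=1$, and let $\sigma=1$. Write $\theta=t/d$ and $E_r=\sum_{l<r}(t/6)^l/l!$. We have $F\sim2\theta e^{-t/2}$ and $W=o(1/d)$, so $V\sim F$. It remains to show that

$$
2\theta/v_1\to e^{t/3}E_r\quad\text{in probability.} \tag{13}
$$

For functions on $[0,1]$, write $[p,p']=\iint p(x)p'(x')e^{-\theta|x-x'|}\,dx\,dx'$. In particular, $k_0:=[1,1]=1-\theta/3+O(\theta^2)$. Constants in this appendix may depend on $t$ and $r$.

**Lemma 3.** *Under the conditions of Theorem 4, there is a constant $c>0$ such that $R\succeq cI$ with probability tending to one.*

*Proof.* Put $a(x)=x^2-x+1/3$, which lies in $[1/12,1/3]$. The kernel

$$
c_0(x,x')=a(x)+a(x')-|x-x'|
$$

is twice the covariance of Brownian motion minus its integral over $[0,1]$. It is therefore positive semidefinite and integrates to zero.

Let $A_{ii'}=d^{-1}\sum_kc_0(x_{ik},x_{i'k})$. Let $\Omega$ be diagonal, with entries $\exp\{-\theta\sum_ka(x_{ik})\}\ge e^{-t/3}$. Then

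$$
R=\Omega\Big(\sum_{l\ge0}\frac{t^l}{l!}A^{\circ l}\Big)\Omega ,
$$

and every term in the sum is positive semidefinite. Also, $A_{ii}\ge1/6$.

For $i\ne i'$, the pair $(x_{ik},x_{i'k})$ is uniform on the square with its $n$ diagonal cells removed. Hence $EA_{ii'}=O(1/n)$. The columns of the design are independent, so Hoeffding's inequality and a union bound give

$$
\max_{i\ne i'}|A_{ii'}|\le C(\log d/d)^{1/2}
$$

with probability tending to one. For $l=2r+3$, the absolute off-diagonal row sums of $A^{\circ l}$ then tend to zero. This single term gives the claim. □

*Upper bound in (13).* Let $\|\cdot\|_{\mathcal H}$ denote the reproducing kernel Hilbert space norm, in one or in $d$ variables. By (2), $\|1\|_{\mathcal H}^2=1+\theta/2$ and $\|f\|_{\mathcal H}^2=q(\theta)$ in one variable. As in the decomposition of Durrande et al. (2013), put

$$
h(x)=k_0^{-1}\int e^{-\theta|x-x'|}\,dx',\qquad \phi=1-h .
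$$

The reproducing property gives $\|h\|_{\mathcal H}^2=\langle h,1\rangle_{\mathcal H}=1/k_0$. Thus $h$ and $\phi$ are orthogonal, and $\|\phi\|_{\mathcal H}^2=\theta/6+O(\theta^2)$. Moreover, $\int\phi=0$ and $\sup|\phi|=O(\theta)$.

Let $\psi_l(\boldsymbol x)$ be the coefficient of $\zeta^l$ in $\prod_{k\ge2}\{h(x_k)+\zeta\phi(x_k)\}$, so that $\sum_l\psi_l=1$. Put $g(\boldsymbol x)=f(x_1)\sum_{l<r}\psi_l(\boldsymbol x)$. Orthogonality in the tensor product gives

$$
\|g\|_{\mathcal H}^2=q(\theta)\sum_{l<r}\binom{d-1}{l}\|\phi\|_{\mathcal H}^{2l}\,k_0^{-(d-1-l)}\sim\frac{e^{t/3}E_r}{2\theta}.
$$

The squared $L^2([0,1]^d)$ norm of the generating product is $(1+|\zeta-1|^2\int\phi^2)^{d-1}$. This is bounded on the complex circle $|\zeta|=\sqrt d$. By Cauchy's formula, $\|\psi_l\|_{L^2}\le Cd^{-l/2}$ for all $l$, and so $\|f(x_1)-g\|_{L^2}^2\le Cd^{-r}$.

Let $\boldsymbol g$ be the vector of values of $g$ on the design. Each run is uniform on the cube, so $\|\boldsymbol f_1-\boldsymbol g\|^2=O_P(nd^{-r})=o_P(d)$. We also have $\boldsymbol g^TR^{-1}\boldsymbol g\le\|g\|_{\mathcal H}^2$. Lemma 3 and the triangle inequality give

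$$
v_1^{-1/2}\le\|g\|_{\mathcal H}+o_P(\sqrt d),
$$

which is the required upper bound.

*Lower bound in (13).* Fix $\eta\in(0,1/2)$, and let $p$ be the uniform density on $[0,\eta]\cup[1-\eta,1]$. Put

$$
\omega_1=2p\,\mathrm{sgn}(f),\qquad \omega_2=p-[p,1]/k_0 .
$$

Then $[\omega_2,1]=0$ and $\int\omega_1f=1-\eta$. Expanding the exponential shows that both $[p,1]$ and $[p,p]$ equal $1-\theta\{1/2+O(\eta+\theta)\}$. It follows that

$$
\int\omega_2=\theta\{1/6+O(\eta+\theta)\},\qquad [\omega_2,\omega_2]=\theta\{1/6+O(\eta+\theta)\}.
$$

The same expansion gives $[\omega_1,\omega_1]=\theta\{2+O(\eta+\theta)\}$. Define

$$
\omega(\boldsymbol x)=\omega_1(x_1)\sum_{U\subset\{2,\dots,d\},\ |U|<r}\ \prod_{k\in U}\omega_2(x_k).
$$

Since $[\omega_2,1]=0$, different sets $U$ give uncorrelated integrals against $Z$. Therefore

$$
\int\omega(\boldsymbol x)f(x_1)\,d\boldsymbol x=E_r+O(\eta)+o(1),\qquad
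\mathrm{var}\int\omega Z\,d\boldsymbol x=2\theta e^{-t/3}\{E_r+O(\eta)+o(1)\}.
$$

The product $\prod_{k\ge2}\{1+\zeta\omega_2(x_k)\}$ has $L^2$ norm at most $C_\eta$ on $|\zeta|=d^{-1/2}$. Cauchy's formula then gives $\|\omega\|_{L^2}^2\le C_\eta d^{r-1}$.

Owen (1997) showed that, in any dimension, the average of a square-integrable function $\varphi$ over a random LHD has variance at most $\mathrm{var}(\varphi)/(n-1)$. Put $a_i=\omega(\boldsymbol x_i)/n$. Apply this bound to $\omega(\boldsymbol x)f(x_1)$ and, conditionally on $Z$, to $\omega Z$. Both mean squared integration errors are at most $\|\omega\|_{L^2}^2/(n-1)=o(1/d)$. Hence

$$
\boldsymbol a^T\boldsymbol f_1=E_r+O(\eta)+o_P(1),\qquad
\boldsymbol a^TR\boldsymbol a=2\theta e^{-t/3}\{E_r+O(\eta)+o_P(1)\}.
$$

Since $1/v_1\ge(\boldsymbol a^T\boldsymbol f_1)^2/\boldsymbol a^TR\boldsymbol a$, letting $\eta\to0$ proves (13).

The statement about selection follows from Lemma 2, with $V'=(1-\eta)V/P_r(t)$ and $\eta$ sufficiently small. □
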